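\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\widehat{K}}
\newcommand{\Sb}{\mathsf{S5}^{\bowtie}}
\newcommand{\MP}{\mathbf{MP}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\inc}[2]{[#1\subseteq #2]}
\newcommand{\Dia}{\Diamond}
\renewcommand{\phi}{\varphi}

\title{Impure Simplicial Complexes: Soundness of Schematic Modus Ponens Is Undecidable for Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Impure simplicial complexes model distributed systems whose processes (agents) may crash. Their three-valued epistemic logic leaves statements about dead agents undefined, and modus ponens does not preserve its validities. In this work we show that no algorithm can tell the safe schematic uses of modus ponens from the unsafe ones. For every fixed set of at least three agents, it is $\Pi^0_1$-complete whether the rule ``from $\Phi$ and $\Phi\to\Psi$, infer $\Psi$'' preserves validity under all substitutions, given schemes $\Phi$ and $\Psi$ built from metavariables, boolean connectives, and three knowledge modalities. If the schemes may also contain four local variables, the problem remains undecidable when at most one agent crashes. In contrast, a single generic instance decides whether an axiom scheme without side conditions is valid for all sets of agents.
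\end{abstract}

\section{Introduction}

This contribution starts from the axiomatization $\Sb$ of the epistemic logic of \emph{impure simplicial complexes} by Randrianomentsoa, van Ditmarsch, and Kuznets~\cite{RDK}. Two familiar principles fail in that logic: the normality axiom $\mathbf K$ and modus ponens $\MP$. System $\Sb$ retains both under side conditions. These conditions suffice to derive every valid formula, but they do not say which uses of the two principles are safe.

The difference matters because epistemic arguments are usually schematic: they are carried out once, for arbitrary formulae. To reuse such an argument in a system with crashes, one would like to check that its steps are still correct for all formulae. We prove that this cannot be done effectively, even for a single step of modus ponens, although the logic itself is decidable.

\paragraph{Knowledge, complexes, and rules}
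A simplicial complex represents local states of processes by vertices and compatible local states by faces~\cite{HKR}. Epistemic logic on pure complexes, where all agents are alive, is $\mathsf{S5}$ with a locality axiom~\cite{GLR21}. For impure complexes there is a two-valued semantics~\cite{GLR22} and the three-valued semantics of~\cite{DK}, which is the one axiomatized in~\cite{RDK} and used here. The two are compared in~\cite{DKR}. In~\cite{BDKR}, the definability of a formula is expressed by mapping a tree into the complex, a point of view that underlies several of our arguments.

Rules that preserve validity under all substitutions are known as \emph{admissible}. Admissibility is decidable for transitive modal logics such as $\mathsf{K4}$ and $\mathsf{S4}$~\cite{Ryb}. Wolter and Zakharyaschev~\cite{WZ} used counter machines to prove it undecidable in the presence of a universal modality or nominals, and a recent note by Pawlowski~\cite{Paw} shows that unification, hence admissibility, is undecidable for $\mathsf K$ itself. We do not rely on these results. In all those logics, and in any logic closed under modus ponens, our problem has the answer `yes' on every input.

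\paragraph{An example}
Failures of modus ponens were found in~\cite{DK,RDK}. The following small one will be used later. Consider the complex with three edges
\[
c \;\text{------}\; 1_b \;\text{------}\; a \;\overset{X}{\text{------}}\; 0_b ,
\]
where the labels $1_b$ and $0_b$ give the value of $b$'s local variable $r_b$. Formula $\phi=K_b(p_c\lor\neg p_c)$ is never false, hence valid. It is defined exactly when $b$ considers it possible that $c$ is alive. Let $\psi=K_a(r_b\land\phi)\to r_b$. Wherever $\phi\to\psi$ is defined, $a$'s knowledge of $r_b\land\phi$ applies to the actual face, so $\phi\to\psi$ is valid. In edge $X$, however, $\phi$ is undefined and $\psi$ is false.

Thus, a modality disregards the faces where its argument is undefined. We use this to write a premise whose validity limits what the substituted formulae can observe.

\paragraph{Our results}
Write $\MP(\Phi,\Psi)$ for the rule ``from $\Phi$ and $\Phi\to\Psi$, infer $\Psi$.''
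\begin{itemize}
\item For every fixed finite set of at least three agents, soundness of $\MP(\Phi,\Psi)$ is $\Pi^0_1$-complete, even for schemes without local variables (Theorem~\ref{thm:main}). Hence, no effective sound calculus derives all sound rules.
\item Suppose that at most $t$ agents crash and that schemes may contain local variables. Then the problem is undecidable if there are at least three agents and $t\ge1$. In all other cases, every such rule is sound (Theorem~\ref{thm:crash}).
\item An axiom scheme without side conditions is valid for all sets of agents iff one explicit instance of it is derivable in $\Sb$. This is decidable (Theorem~\ref{thm:generic}).
\end{itemize}
Our reduction lets two observers with incomparable information check successive configurations of a machine. This idea comes from distributed synthesis~\cite{PR}. We also use a L\"ob-style induction premise and, as is common in modal unification~\cite{Jer}, the bounded depth of substituted formulae. The new steps are to enforce incomparable information through definability, and to make metavariables behave as local variables.

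\paragraph{Outline}
Section~\ref{sec:models} fixes the semantics. Section~\ref{sec:schemes} introduces schemes and rules and treats axiom schemes. Section~\ref{sec:machines} simulates counter machines using four local variables, which Section~\ref{sec:atoms} eliminates. Section~\ref{sec:reflections} draws consequences, and Section~\ref{sec:conclusion} concludes. Routine proofs are in Appendix~\ref{app}.

\section{Simplicial Models and Definability}\label{sec:models}

Let $A$ be a finite set of agents. Each $e\in A$ has its own countably infinite set $P_e$ of local variables, which we call \emph{atoms}.

\begin{defi}[Language]
Formulae are given by $\phi::=p_e\mid\neg\phi\mid\phi\land\phi\mid K_e\phi$, where $e\in A$ and $p_e\in P_e$. Besides the usual abbreviations, we use $\M_e\phi:=\neg K_e\neg\phi$ and $\top_\phi:=\phi\lor\neg\phi$. The modal depth of $\phi$ is $\md(\phi)$.
\end{defi}

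\begin{defi}[Models and values~\cite{DK,RDK}]
A \emph{model} $\C$ is a non-empty family of non-empty sets of vertices, called \emph{faces}, that is closed under non-empty subsets. Each vertex has a color $e\in A$ and a valuation, which is a subset of $P_e$. A face $X$ has at most one vertex $X_e$ of each color $e$. Maximal faces are \emph{facets}. A formula is \emph{true}, \emph{false}, or \emph{undefined} in $X$ as follows:
\begin{itemize}
\item $p_e$ is undefined if $X$ has no $e$-vertex, and is otherwise evaluated by the valuation of $X_e$.
\item $\neg\phi$ and $\phi\land\psi$ are undefined if an argument is, and are otherwise evaluated classically.
\item $K_e\phi$ is undefined if $X$ has no $e$-vertex or $\phi$ is undefined in all faces containing $X_e$. It is false if $\phi$ is false in some such face, and true in the remaining case.
\end{itemize}
A formula is \emph{valid}, written $\vDash\phi$, if it is false in no face of any model.
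\end{defi}

Thus, $\M_e\phi$ is true in $X$ iff $\phi$ is true in some face containing $X_e$. Conjunction and prefixing with $K_e$ preserve validity. By the main theorem of~\cite{RDK}, a formula is valid iff it is derivable in $\Sb$.

Two vertices are \emph{neighbors} if they form an edge, and distances are measured along edges. The value at a vertex $v$ means the value in $\{v\}$. Formulae $p_e$ and $K_e\psi$ are \emph{basic}, with \emph{owner}~$e$. Every formula is a boolean combination of basic formulae, its \emph{components}. It is \emph{$e$-local} if $e$ owns all of them.

\begin{lem}[Elementary properties]\label{lem:basic}\leavevmode
\begin{enumerate}[(a)]
\item $\phi$ is defined in $X$ iff each component is defined at a vertex of $X$. Its value is then computed from the values at these vertices. In particular, it persists to larger faces.
\item Definability is preserved by every vertex map between models that preserves colors and faces. In particular, it does not depend on valuations.
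\item $\phi$ is defined in every face that contains all agents occurring in $\phi$.
\item The value of $\phi$ in $X$ is unaffected by deleting vertices at distance greater than $\md(\phi)$ from $X$, or by changing their valuations.
\item If only agent $e$ occurs in $\phi$, its value at an $e$-vertex depends only on the valuation of that vertex.
\item For every $\phi$, one of $\phi$ and $\neg\phi$ is never false in models where all valuations are empty.
\item If $\phi$ is $e$-local and another agent occurs in it, then there is an agent $g\ne e$ such that $\phi$ is undefined at all $e$-vertices without a $g$-neighbor.
\end{enumerate}
\end{lem}

\begin{lem}[Decidability]\label{lem:dec}
Validity of formulae is decidable, uniformly in $A$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app}.

\section{Axiom Schemes and Rules}\label{sec:schemes}

\begin{defi}[Schemes and soundness]
A \emph{scheme} is built like a formula but may also contain \emph{metavariables} $x,y,\dots$ It is \emph{atom-free} if it contains no atoms. A \emph{substitution} $\sigma$ replaces metavariables by formulae and leaves atoms unchanged. Rule $\MP(\Phi,\Psi)$ is \emph{sound} if, for every $\sigma$,
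\[
\vDash\sigma\Phi\quad\text{and}\quad\vDash\sigma\Phi\to\sigma\Psi\qquad\Longrightarrow\qquad\vDash\sigma\Psi .
\]
\end{defi}

The \emph{generic instance} $\Phi^g$ of a scheme $\Phi$ replaces each metavariable $x$ by an atom of a new agent $e_x$, with different agents for different metavariables. For example, the generic instance of $\mathbf K$ is $K_a(p_c\to p_b)\to(K_ap_c\to K_ap_b)$, which is the very counterexample used in~\cite{DK,RDK}. This is no coincidence.

\begin{thm}[Generic instances]\label{thm:generic}
All instances of a scheme $\Phi$, over all finite sets of agents containing those of $\Phi$, are valid iff $\Phi^g$ is derivable in $\Sb$. This property of $\Phi$ is decidable.
\end{thm}
\begin{proof}
By~\cite{RDK} and Lemma~\ref{lem:dec}, it suffices to refute $\Phi^g$ given a model $\C$ that refutes some $\sigma\Phi$. For a face $X$ of $\C$, let $X'$ consist of the vertices of $X$ whose colors occur in $\Phi$, together with a new $e_x$-vertex $(X,x)$ for each $x$ such that $\sigma x$ is defined in $X$. At $(X,x)$, give the atom replacing $x$ the value of $\sigma x$ in $X$. Let $\C'$ consist of the non-empty subsets of the sets $X'$, and regard all formulae as undefined in $\varnothing$.

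We claim that $\sigma\Lambda$ in $X$ and $\Lambda^g$ in $X'$ have the same value, for every subscheme $\Lambda$. In the induction on $\Lambda$, only the modal case needs comment. The faces of $\C'$ containing $X_e$ are subsets of the sets $Y'$ with $X_e\in Y$. By Lemma~\ref{lem:basic}(a), it is enough to inspect these $Y'$, to which the induction hypothesis applies. Hence, $\C'$ refutes $\Phi^g$.
\end{proof}

\section{Simulating Counter Machines}\label{sec:machines}

In this section and the next, $A$ contains three distinct agents $a$, $b$, and $c$.

We first explain the idea. The values of two counters are recorded as positions of marks along a path. There are two tracks of marks, a lower and an upper one. For each state $q$ of a machine, a metavariable $x_q$ accepts or rejects the content of the lower track, and $y_q$ does so for the upper one. We require that acceptance be passed from the lower to the upper track if the latter holds the next configuration, and back if the tracks agree. If neither metavariable can see the other's track, all reachable configurations must be accepted. We also require that a track with a missing mark be rejected. Since a formula cannot distinguish a distant mark from a missing one, these requirements can be met only if the counters stay bounded.

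\begin{defi}[Machines]
A \emph{machine} has a finite set of states, an initial state $q_0$, and finitely many transitions $(q,t_1,t_2,\delta_1,\delta_2,q')$. Here $t_k\in\{\mathsf{zero},\mathsf{pos}\}$ and $\delta_k\in\{-1,0,1\}$, with $\delta_k\ge0$ if $t_k=\mathsf{zero}$. Such a transition leads from configuration $(q,n_1,n_2)$ to $(q',n_1+\delta_1,n_2+\delta_2)$ if each $n_k$ is zero or positive as specified by $t_k$. The machine is \emph{bounded} if finitely many configurations are reachable from $(q_0,0,0)$.
\end{defi}

Boundedness is $\Sigma^0_1$-hard. Indeed, halting of deterministic counter machines is $\Sigma^0_1$-complete, and two counters can simulate any number of counters by storing $2^{n_1}3^{n_2}\cdots$~\cite{Min}. If a counter for the number of steps is added first, the simulating machine is bounded iff the original one halts.

Fix a machine and atoms $r_a,r_b,p^1_c,p^2_c$. For $k=1,2$, let
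\begin{align*}
o&:=r_a\leftrightarrow r_b, & \Dia\phi&:=\M_a\bigl(o\land\M_b(\neg o\land\phi)\bigr), & \Box\phi&:=\neg\Dia\neg\phi,\\
\alpha_k&:=\M_ap^k_c, & \beta_k&:=\M_a(o\land\M_bp^k_c), & G&:=\top_{\alpha_1}\land\top_{\beta_1},
\end{align*}
and $\bot:=r_a\land\neg r_a$. An $a$-vertex $v'$ is a \emph{successor} of an $a$-vertex $v$ if they have a common $b$-neighbor $w$ with $o$ true in $\{v,w\}$ and false in $\{w,v'\}$. For $a$-local $\phi$:
\begin{itemize}
\item $\Dia\phi$ is true at $v$ iff $\phi$ is true at a successor of $v$;
\item $\Dia\phi$ is defined at $v$ iff $\phi$ is defined at some $a$-vertex, possibly $v$ itself, that shares a $b$-neighbor with $v$.
\end{itemize}

We use metavariables $x_q$ and $y_q$ for all states $q$, and $z_{\lambda,\mu}$ for all $\lambda,\mu$ among $\alpha_k$, $\beta_k$, $\Dia\alpha_k$, $\Dia\beta_k$, and $\bot$. They occur only in the $a$-local schemes
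\[
L_q:=K_ax_q,\qquad U_q:=K_ay_q,\qquad \inc\lambda\mu:=K_az_{\lambda,\mu}.
\]
The last is meant to say that $\lambda$ implies $\mu$ at all later positions.

\begin{defi}[Machine scheme]
Scheme $\Theta$ is the conjunction of $G$ and all of the following, for all $\lambda,\mu,q,k$ and, in~\eqref{step}, all transitions $(q,t_1,t_2,\delta_1,\delta_2,q')$:
\begin{gather}
(\Dia\lambda\to\Dia\mu)\land\Box\inc\lambda\mu\;\to\;\inc\lambda\mu,\label{ind}\\
\Dia\alpha_1\land\Dia\alpha_2\;\to\;L_{q_0},\label{start}\\
L_q\land\mathit{test}_1\land\mathit{test}_2\land\mathit{move}_1\land\mathit{move}_2\;\to\;U_{q'},\label{step}\\
U_q\land\inc{\beta_1}{\alpha_1}\land\inc{\beta_2}{\alpha_2}\;\to\;L_q,\label{copy}\\
L_q\;\to\;\neg\inc{\alpha_k}{\bot}.\label{bound}
\end{gather}
Here $\mathit{test}_k$ is $\inc{\Dia\alpha_k}{\bot}$ if $t_k=\mathsf{zero}$ and $\neg\Dia\alpha_k$ if $t_k=\mathsf{pos}$. For $\delta_k=-1,0,1$, respectively, $\mathit{move}_k$ is $\inc{\Dia\alpha_k}{\beta_k}$, $\inc{\alpha_k}{\beta_k}$, $\inc{\alpha_k}{\Dia\beta_k}$.
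\end{defi}

\begin{defi}[Hiding scheme]
For $a$-local $\gamma$ and $\theta$, let
\[
D(\gamma,\theta):=K_b(\top_\theta\land r_a)\to K_b(\top_\gamma\land r_a).
\]
With $L:=\bigwedge_qL_q$, $U:=\bigwedge_qU_q$, and $J:=\bigwedge_{\lambda,\mu}\inc\lambda\mu$, the hiding scheme is
\[
\Phi:=K_bK_cK_aD(\alpha_1,L)\;\land\;D(G,J)\;\land\;K_bK_aK_cD(\beta_1,U).
\]
\end{defi}

Note that $\Theta$ is $a$-local and $\Phi$ is $b$-local.

\begin{lem}[Bounded machines]\label{lem:bounded}
If the machine is bounded, there is a substitution $\sigma$, using only agents $a,b,c$, such that $\vDash\sigma\Phi$ and $\vDash\sigma\Theta$.
\end{lem}
\begin{proof}
Let $N$ exceed all reachable counter values. With disjunctions ranging over the reachable configurations $(q,n_1,n_2)$ with state $q$, put
\begin{gather*}
\sigma x_q:=\bot\lor\bigvee\bigl(\Dia^{n_1+1}\alpha_1\land\Dia^{n_2+1}\alpha_2\bigr),\qquad
\sigma y_q:=\bot\lor\bigvee\bigl(\Dia^{n_1+1}\beta_1\land\Dia^{n_2+1}\beta_2\bigr),\\
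\sigma z_{\lambda,\mu}:=\bigwedge_{i=1}^{N}\bigl(\Dia^i\lambda\to\Dia^i\mu\bigr).
\end{gather*}
These formulae are $a$-local, so the prefix $K_a$ does not alter their values. We omit $\sigma$ below.

For each of the three pairs $(\gamma,\theta)$ in $\Phi$, formula $\theta$ is defined at every $a$-vertex with a $b$-neighbor at which $\gamma$ is defined. Hence, an edge falsifying the consequent of $D(\gamma,\theta)$ also falsifies its antecedent. So $D(\gamma,\theta)$ is valid, and therefore $\Phi$ is.

Now let $\Theta$ be defined at $v$. Then $G$ is true at $v$, so $v$ has a $b$-neighbor and all $\Dia^i\lambda$ with $i\ge0$ are defined at $v$. For each of \eqref{ind}--\eqref{bound}, we assume that the antecedent is true at $v$ and verify the consequent, which we know to be defined.

For~\eqref{ind}, the conjunct for $i=1$ is given. Let $2\le i\le N$ and let $\Dia^i\lambda$ be true at $v$. Then $\Dia^{i-1}\lambda$ is true at a successor $v'$. As $v'$ shares a $b$-neighbor with $v$, all $\Dia^j\lambda$ and $\Dia^j\mu$ with $j\ge1$ are defined at $v'$. So $\inc\lambda\mu$ is defined at $v'$, even though $G$ need not be. It is true there because $\Box\inc\lambda\mu$ is true at $v$. Thus, $\Dia^{i-1}\mu$ is true at $v'$ and $\Dia^i\mu$ is true at $v$.

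For~\eqref{start}, use that $(q_0,0,0)$ is reachable.

For~\eqref{step}, there is a reachable $(q,n_1,n_2)$ with both $\Dia^{n_k+1}\alpha_k$ true at $v$. If $t_k=\mathsf{zero}$, then $\mathit{test}_k$ says that $\Dia^i\alpha_k$ is false for $2\le i\le N+1$, so $n_k=0$. If $t_k=\mathsf{pos}$, then $\mathit{test}_k$ gives $n_k>0$. Hence, the transition applies. The conjunct of $\mathit{move}_k$ for $i=n_k+1$, or for $i=n_k$ if $\delta_k=-1$, makes $\Dia^{n_k+\delta_k+1}\beta_k$ true. So a disjunct of $U_{q'}$ is true.

For~\eqref{copy}, the inclusions turn a true disjunct of $U_q$ into the corresponding disjunct of $L_q$. For~\eqref{bound}, some $\Dia^i\alpha_k$ with $1\le i\le N$ is true, whereas $\Dia^i\bot$ is never true.
\end{proof}

For the converse, we must control arbitrary substitutions. Color an integer $h$ by $a$, $b$, or $c$ according to whether $h\equiv0$, $1$, or $2\pmod 3$. Let $I[s,t]$ be the path with vertices $s,\dots,t$ and edges $\{h,h+1\}$. Its valuation is irrelevant.

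\begin{lem}[Validity constrains definability]\label{lem:windows}
If $\vDash\sigma\Phi$, then $\sigma L$, $\sigma J$, and $\sigma U$ are defined at vertex $0$ of $I[-6,1]$, $I[-3,4]$, and $I[0,7]$, respectively. Moreover, $\sigma\Phi$ is defined at vertex $1$ of $I[-3,4]$.
\end{lem}
\begin{proof}
Put $I:=I[-3,4]$. For $s=3,0,-3$, let $(\gamma_s,\theta_s)$ be $(\alpha_1,\sigma L)$, $(G,\sigma J)$, $(\beta_1,\sigma U)$, respectively. Note that $\gamma_s$ is defined at vertex $s$ of $I$. It suffices to prove the same for $\theta_s$. The first claim then follows by shifting $I$. The second follows because $D(\gamma_s,\theta_s)$ is then defined at $s+1$, and the prefixes in $\Phi$ lead from vertex $1$ to vertices $4$ and $-2$.

We define models $\C_j$, each with a distinguished copy of $I$, its \emph{spine}. Model $\C_0$ is $I$ with a new simplex containing all agents glued to each $a$-vertex. Model $\C_{j+1}$ consists of a new spine and three disjoint copies of $\C_j$, one for each $s$. An edge joins vertex $s+1$ of the new spine to vertex $s$ of the spine of the copy for $s$.

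We show by induction on $j$ that each $\theta_s$ is defined at spine vertex $s$ of $\C_j$. For $j=0$, use Lemma~\ref{lem:basic}(a,c). In $\C_{j+1}$, formula $\theta_s$ is defined at an $a$-neighbor of spine vertex $s+1$, by the induction hypothesis and Lemma~\ref{lem:basic}(b). So each $D(\gamma_s,\theta_s)$ is defined at $s+1$, and $\sigma\Phi$ is defined at spine vertex $1$. Suppose that some $\theta_s$ is undefined at spine vertex $s$. Make $r_a$ false there and true at all other $a$-vertices. Then $D(\gamma_s,\theta_s)$ is false at $s+1$, so $\sigma\Phi$ is false at vertex $1$, a contradiction.

Finally, take $j>\md(\theta_s)$. By Lemma~\ref{lem:basic}(d), we may delete from $\C_j$ the new vertices of the glued simplices. The remaining copies of $I$, with the edges joining them, fold onto $I$. By Lemma~\ref{lem:basic}(b), $\theta_s$ is defined at vertex $s$ of $I$.
\end{proof}

\begin{defi}[Ladders]
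A \emph{ladder} of length $m$ has \emph{columns} $0,\dots,m$. Column $i$ is a copy of $I[-6,8]$, whose vertex $(i,h)$ has \emph{height} $h$. We write $v_i:=(i,0)$ and $w_i:=(i,1)$.
\begin{itemize}
\item For $i<m$, an edge joins $w_i$ to $v_{i+1}$.
\item Atom $r_a$ at $v_i$ and atom $r_b$ at $w_i$ are true iff $i$ is even.
\item Atoms $p_c^1,p_c^2$ have arbitrary values at height $-1$, the \emph{lower track}, and at height $2$, the \emph{upper track}. All other atoms in the columns are false.
\item Each column has sixteen disjoint new $abc$-triangles, one for each assignment to $r_a,r_b,p^1_c,p^2_c$. An edge joins the $a$-vertex of each of them to $(i,8)$.
\end{itemize}
A track \emph{stores} $(n_1,n_2)$ if $p^k_c$ is true on it exactly in column $n_k+1$, for $k=1,2$.
\end{defi}

The triangles are needed only in Section~\ref{sec:atoms}. In a ladder, the only successor of $v_i$ is $v_{i+1}$, and $v_m$ has none. At $v_i$, formula $\alpha_k$ reads $p^k_c$ at $(i,-1)$, and $\beta_k$ reads it at $(i,2)$.

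\begin{lem}[Hiding]\label{lem:hiding}
Let $\vDash\sigma\Phi$. In every ladder, $\sigma\Theta$ is defined at each $v_i$, and $\sigma\Phi$ is true at each $w_i$. The value of $\sigma L_q$ at $v_0$ does not depend on the upper track, and that of $\sigma U_q$ does not depend on the lower track.
\end{lem}
\begin{proof}
The three paths of Lemma~\ref{lem:windows} embed into each column, which gives the first statement.

Let $W$ be one of these paths. We claim that, if a basic formula is defined at vertex $h$ of $W$, then its value at any $(i,h)$ depends only on valuations at heights in $W$. For atoms this is clear. If $K_e\psi$ is defined at $h$, then each component of $\psi$ is defined at a vertex $h'\in\{h-1,h,h+1\}$ of $W$, which is determined by the component's owner. In a face containing $(i,h)$, a vertex of that owner must have height $h'$. So the claim follows by induction. It remains to note that $2\notin I[-6,1]$ and $-1\notin I[0,7]$.
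\end{proof}

\begin{lem}[Simulation]\label{lem:simulation}
If $\vDash\sigma\Phi$ and $\sigma\Theta$ is true at every $v_i$ in every ladder, then the machine is bounded.
\end{lem}
\begin{proof}
We omit $\sigma$. All formulae used below are defined at all $v_i$, so we may reason classically. By~\eqref{ind} and downward induction from $v_m$,
\begin{equation}\label{lob}
\text{if $\lambda\to\mu$ is true at $v_1,\dots,v_m$, then $\inc\lambda\mu$ is true at $v_0,\dots,v_m$.}
\end{equation}
Suppose that the machine is unbounded. Take a finite run from $(q_0,0,0)$ that ends with a counter exceeding $\md(\sigma L)$. Fix a length $m$ greater than all counter values in the run. Call $(q,n_1,n_2)$ \emph{accepted} if $L_q$ is true at $v_0$ when the lower track stores $(n_1,n_2)$. By Lemma~\ref{lem:hiding}, the upper track is irrelevant to this.

The initial configuration is accepted by~\eqref{start}. Suppose that $(q,n_1,n_2)$ is accepted and is followed in the run by $(q',n'_1,n'_2)$. Store $(n_1,n_2)$ on the lower track and $(n'_1,n'_2)$ on the upper one. Then $\alpha_k$ is true exactly at $v_{n_k+1}$ and $\Dia\alpha_k$ exactly at $v_{n_k}$, and likewise for $\beta_k$ and $n'_k$. With~\eqref{lob}, this makes each $\mathit{test}_k$ and $\mathit{move}_k$ of the transition true at $v_0$. So $U_{q'}$ is true at $v_0$ by~\eqref{step}. Now store $(n'_1,n'_2)$ on the lower track as well. Formula $U_{q'}$ remains true by Lemma~\ref{lem:hiding}, so $L_{q'}$ is true by~\eqref{lob} and~\eqref{copy}.

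Hence, the last configuration $(q,n_1,n_2)$ is accepted, where $n_k>\md(\sigma L)$ for some $k$. Store it on the lower track, and then make $p^k_c$ false at $(n_k+1,-1)$. By Lemma~\ref{lem:basic}(d), $L_q$ remains true at $v_0$. But now $\inc{\alpha_k}{\bot}$ is true at $v_0$ by~\eqref{lob}, contradicting~\eqref{bound}.
\end{proof}

To obtain a rule, we add the formula from the introduction:
\[
\Omega:=K_a\bigl(r_b\land K_b\top_{p^1_c}\bigr)\to r_b .
\]
It is true in every face with an $a$-vertex and a $b$-vertex whose $b$-vertex has a $c$-neighbor. Let $\C_\Omega$ be a ladder of length $0$ with an additional edge $\{v_0,w\}$, where $w$ is a new $b$-vertex at which $r_b$ is false. Then $\Omega$ is false in $\{v_0,w\}$.

\begin{lem}[Reduction with atoms]\label{lem:withatoms}
$\MP(\Phi,\Theta\land\Omega)$ is unsound iff the machine is bounded.
\end{lem}
\begin{proof}
If the machine is bounded, take $\sigma$ from Lemma~\ref{lem:bounded}. Wherever $\sigma\Phi$ is defined, the $b$-vertex has a $c$-neighbor. Hence, $\vDash\sigma\Phi\to\sigma\Theta\land\Omega$. But $\sigma\Theta\land\Omega$ is false in edge $\{v_0,w\}$ of $\C_\Omega$, where it is defined by Lemmas~\ref{lem:hiding} and~\ref{lem:basic}(b).

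Conversely, let both premises be valid under $\sigma$. By Lemma~\ref{lem:hiding}, both are defined, hence true, in each edge $\{v_i,w_i\}$ of each ladder. So $\sigma\Theta$ is true at $v_i$, and Lemma~\ref{lem:simulation} applies.
\end{proof}

\section{Undecidability via Elimination of Atoms}\label{sec:atoms}

The proofs above chose the values of four atoms freely. If we replace these atoms by metavariables, a substitution may make them constant or dependent on other vertices. We exclude constants by a scheme that must be true wherever the conclusion is false. We exclude dependence on other vertices by a test based on the following construction.

\begin{defi}[Pruned unraveling]
Let $e\ne f$ be agents and $m_0$ an $e$-vertex of $\C$. The \emph{pruned unraveling} of $\C$ consists of \emph{ordinary} and \emph{pruned} copies of vertices of $\C$, each with the color and valuation of its original. Its root, of depth $0$, is an ordinary copy of $m_0$. For each copy $u$ of a vertex $m$ at depth $j$, we add the following faces and their non-empty subsets, giving new vertices depth $j+1$:
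\begin{itemize}
\item if $u$ is ordinary, then for each face $F\ni m$, a face consisting of $u$ and new ordinary copies of the other vertices of $F$;
\item if $u$ is an $f$-vertex, then for each $e$-neighbor of $m$, an edge from $u$ to a new pruned copy of that neighbor;
\item if $u$ is pruned, then for each $f$-neighbor of $m$, an edge from $u$ to a new ordinary copy of that neighbor.
\end{itemize}
\end{defi}

Thus, pruned copies are $e$-vertices with only $f$-neighbors. Mapping copies to originals preserves faces, and the depths of neighbors differ by at most one.

\begin{lem}[Pruning]\label{lem:pruning}
Let $\kappa$ be a basic formula and $u$ a copy of $m$.
\begin{enumerate}[(i)]
\item If $\kappa$ is defined at $u$, it has the same value at $m$.
\item If $\kappa$ is defined at $m$ and $u$ is ordinary, then $\kappa$ is defined at $u$.
\end{enumerate}
\end{lem}
\begin{proof}
We use simultaneous induction on $\kappa$. Atoms are clear, so let $\kappa=K_g\psi$, where $g$ is the color of $u$. By (i) for the components of $\psi$, every truth value that $\psi$ takes in a face containing $u$ is also taken in a face containing $m$. It suffices to prove the converse when $u$ is ordinary or $\kappa$ is defined at $u$.

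Let $\psi$ be defined in $F\ni m$. If $u$ is ordinary, then $F$ has a copy containing $u$ that consists of ordinary vertices. By the induction hypothesis, $\psi$ has the same value there. If $u$ is pruned and $\kappa$ is defined at $u$, then all components of $\psi$ are owned by $e$ or $f$, and those of $e$ are defined at $u$. The part of $F$ colored by $e$ and $f$ has a copy containing $u$ whose $f$-vertex, if any, is ordinary. By the induction hypothesis, $\psi$ is defined in this copy and has the same value as in $F$.
\end{proof}

We now define the final rule, at first with atoms. Let
\[
Z:=\top_{r_a\land r_b\land p^1_c\land p^2_c\land L\land U\land J}.
\]
Let $\theta$ be one of the four atoms or its negation, $e$ its agent, and $f\in\{a,b,c\}\setminus\{e\}$. Put
\[
\xi_{\theta,f}:=K_eK_fK_e(Z\land\theta),\qquad
T_{\theta,f}:=K_f(\top_\theta\land\xi_{\theta,f})\to K_f\xi_{\theta,f},
\]
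and let $T$ be the conjunction of all $T_{\theta,f}$. Write $E$ for the sequence $(K_aK_bK_c)^3K_a$ and $\widehat E$ for its dual. In a ladder, this sequence leads from $v_i$ to each triangle of column $i$. With $\pi$ ranging over the sixteen assignments to the four atoms, written as conjunctions of literals, let
\[
R:=\bigwedge_\pi\widehat E(Z\land\pi),\qquad\qquad
\Psi:=E(Z\land T)\land(R\to\Theta\land\Omega).
\]
For a scheme $\Lambda$, obtain $\Lambda^*$ by replacing $r_a,r_b,p_c^1,p_c^2$ with $K_au_1,K_bu_2,K_cu_3,K_cu_4$, where $u_1,\dots,u_4$ are new metavariables. Then $\Phi^*$ and $\Psi^*$ are atom-free.

\begin{lem}[Metavariables behave as atoms]\label{lem:atoms}
Suppose that $\vDash\sigma\Phi^*$ and $\vDash\sigma\Phi^*\to\sigma\Psi^*$, but $\nvDash\sigma\Psi^*$. Then every $\sigma\pi^*$ is true in some face of some model. Moreover, for each of the four atoms $p$, only the agent of $p$ occurs in $\sigma p^*$.
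\end{lem}
\begin{proof}
In this proof, we write $\Lambda$ for $\sigma\Lambda^*$. Call a face \emph{complete} if $Z$ is defined in it. A complete face contains $a$, $b$, and $c$. By induction, every scheme built from the components of $Z$ by $\neg,\land,K_a,K_b,K_c$ is defined in it. So both premises are true in it, and hence so is $E(Z\land T)$. Since the face is adjacent to itself, we obtain:
\begin{equation}\label{complete}
\text{$T$ is true in every complete face of every model.}
\end{equation}
Therefore, $E(Z\land T)$ is valid. As $\Psi$ is false somewhere in a model $\C$, formula $R$ is true there. So every $\pi$ is true in a complete face of $\C$, which proves the first claim.

Let $e$ be the agent of $p$, and suppose that another agent occurs in $\sigma p^*$. Take $g$ from Lemma~\ref{lem:basic}(g) and choose $f\in\{a,b,c\}\setminus\{e,g\}$. By Lemma~\ref{lem:basic}(f), choose $\theta\in\{\sigma p^*,\neg\sigma p^*\}$ that is never false under empty valuations. Put $d:=\md(\theta)$ and $\xi:=\xi_{\theta,f}$. By the first claim, $\theta$ is false at the $e$-vertex $m_0$ of some complete face of $\C$.

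Form the pruned unraveling of $\C$ from $m_0$ for $e$ and $f$, and erase all valuations at depths greater than $d$. Erasing does not affect definability. So, by Lemma~\ref{lem:pruning}, ordinary copies of complete faces are complete. By Lemmas~\ref{lem:pruning} and~\ref{lem:basic}(d), $\theta$ is false at the root, and it is not false at any depth greater than $2d$. At pruned vertices, which have no $g$-neighbor, $\theta$ is undefined.

Formula $K_e(Z\land\theta)$ is false exactly at the $e$-vertices of complete faces where $\theta$ is false. Hence, there is such a vertex $s$ of maximal depth $j$. It is ordinary, and its original $m$ lies in a complete face $F$ of $\C$. Let $n:=F_f$. The construction provides a path
\[
s\;\text{------}\;w'\;\text{------}\;u\;\text{------}\;w
\]
with depths $j,\dots,j+3$, where $w'$ and $w$ are ordinary copies of $n$, and $u$ is a pruned copy of $m$. Let $X$ be the ordinary copy of $F$ added at $w$. It is complete.

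At an $e$-vertex, $\xi$ inspects $K_e(Z\land\theta)$ within distance $2$. All $e$-neighbors of $w$ other than $u$ have depth $j+4$. So $\xi$ is not false at any of them, by the maximality of $j$. At one of them, $X_e$, both $\xi$ and $\theta$ are defined. At $u$, formula $\theta$ is undefined. Thus, $K_f(\top_\theta\land\xi)$ is true at $w$. On the other hand, $s$ makes $\xi$ false at $u$, so $K_f\xi$ is false at $w$. Hence, $T_{\theta,f}$ is false in $X$, contradicting~\eqref{complete}.
\end{proof}

\begin{thm}[Undecidability]\label{thm:main}
For every finite set $A$ of at least three agents, soundness of $\MP(\Phi,\Psi)$ is $\Pi^0_1$-complete. This holds even for atom-free schemes whose only modalities are $K_a$, $K_b$, and $K_c$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:dec}, the unsound rules can be enumerated by trying all substitutions. For hardness, we show that $\MP(\Phi^*,\Psi^*)$ is unsound iff the machine is bounded.

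We first record a fact about the schemes with atoms. If $\vDash\sigma\Phi$, then $\sigma Z$ is defined in every $abc$-triangle, since the paths of Lemma~\ref{lem:windows} map into it. Together with Lemma~\ref{lem:hiding}, this gives:
\begin{equation}\label{ladder}
\text{in every ladder, $\sigma E(Z\land T)$ and $\sigma\Theta$ are defined at $v_i$, and $\sigma R$ is true at $v_i$.}
\end{equation}

Suppose that the machine is bounded. Extend $\sigma$ from Lemma~\ref{lem:bounded} by sending $u_1,\dots,u_4$ to the four atoms. Since $K_ep_e$ and $p_e$ always have the same value, we may drop the stars. Each $\sigma T_{\theta,f}$ is valid, because the literal $\theta$ is defined at all $e$-vertices. So $\sigma E(Z\land T)$ is valid. As in Lemma~\ref{lem:withatoms}, it follows that both premises are valid. The argument for~\eqref{ladder} also applies in $\C_\Omega$, so $\sigma\Psi$ is false in its edge $\{v_0,w\}$.

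Conversely, let $\sigma$ witness unsoundness. For $e\in\{a,b,c\}$, let $S_e$ be the set of $e$'s atoms among the four. By Lemmas~\ref{lem:atoms} and~\ref{lem:basic}(c,e), for every assignment $\eta$ to $S_e$ there is a valuation $\ell_\eta\subseteq P_e$ with the following property: at any $e$-vertex with valuation $\ell_\eta$, each $\sigma p^*$ with $p\in S_e$ has value $\eta(p)$. Let $\rho$ replace every atom $p'\in P_e$ by the disjunction of those $\eta$ with $p'\in\ell_\eta$, or by a contradiction over $S_e$ if there are none.

Evaluating $\rho\phi$ amounts to evaluating $\phi$ after giving valuation $\ell_\eta$ to every $e$-vertex that satisfies $\eta$. Hence, $\rho$ preserves validity, and $\rho\sigma p^*$ always has the same value as $p$. For $\sigma':=\rho\circ\sigma$, we conclude that $\vDash\sigma'\Phi$ and $\vDash\sigma'\Phi\to\sigma'\Psi$. By Lemma~\ref{lem:hiding} and~\eqref{ladder}, both formulae are defined in every edge $\{v_i,w_i\}$ of every ladder. So $\sigma'\Psi$ and $\sigma'R$ are true there, and hence so is $\sigma'\Theta$. By Lemma~\ref{lem:simulation}, the machine is bounded.
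\end{proof}

\section{Reflections on Modus Ponens}\label{sec:reflections}

System $\Sb$ derives all valid formulae. Theorem~\ref{thm:main} rules out a corresponding completeness theorem for rules.

\begin{cor}
Fix at least three agents. No recursively enumerable set of sound schematic rules derives all sound atom-free rules $\MP(\Phi,\Psi)$. No computable function of an unsound such rule bounds the size of its smallest refuting substitution.
\end{cor}
\begin{proof}
The first would make a $\Pi^0_1$-complete set recursively enumerable. The second would make it decidable by Lemma~\ref{lem:dec}, as there are finitely many substitutions of a given size up to renaming atoms.
\end{proof}

Our reduction produces the same rule for every $A\supseteq\{a,b,c\}$. Thus, soundness for \emph{all} sets of agents is also undecidable, in direct contrast to Theorem~\ref{thm:generic}.

One might suspect that undecidability needs faces where almost all agents are dead. In fact, one crash is enough. Let $\mathcal K_t$ be the class of models in which every facet lacks at most $t$ agents. Soundness over $\mathcal K_t$ is defined using validity in $\mathcal K_t$.

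\begin{thm}[One crash suffices]\label{thm:crash}
If $|A|\le2$ or $t=0$, every rule $\MP(\Phi,\Psi)$ is sound over $\mathcal K_t$. If $|A|\ge3$ and $t\ge1$, soundness over $\mathcal K_t$ is undecidable for schemes with four atoms.
\end{thm}
\begin{proof}
Let $|A|\le2$ or $t=0$, and let $\psi$ be false in a face, hence in a facet. If that facet lacks an agent, it is an isolated vertex. By Lemma~\ref{lem:basic}(g,e), $\psi$ then remains false after extending this vertex to an edge. So we may assume that the facet contains all agents. Then any $\phi$ is defined in it, and $\phi$ or $\phi\to\psi$ is false.

For the second claim, we show that Lemma~\ref{lem:withatoms} holds over $\mathcal K_t$. Given a model over $\{a,b,c\}$ without isolated vertices, \emph{pad} it by extending each facet with its own new vertices for all other agents, with empty valuations. The result is in $\mathcal K_1$, and formulae over $\{a,b,c\}$ keep their values. If the machine is bounded, the padding of $\C_\Omega$ thus shows unsoundness.

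Conversely, let both premises be valid in $\mathcal K_t$ under $\sigma$. For every metavariable $x$, modify $K_a\sigma x$ as follows. Delete all modalities of agents outside $\{a,b,c\}$, and replace each atom of these agents by $p_e\land\neg p_e$, where $K_e$ is the nearest remaining modality above it. This defines a substitution $\sigma'$ over $\{a,b,c\}$. A padding vertex lies in only one facet, so its agent's modality acts as the identity on that facet. By induction and Lemma~\ref{lem:basic}(a), each premise therefore has the same value under $\sigma'$ in a facet as under $\sigma$ in the padded facet. Both premises are undefined at isolated vertices. So they are valid under $\sigma'$ in all models over $\{a,b,c\}$. The converse part of the proof of Lemma~\ref{lem:withatoms} now shows that the machine is bounded.
\end{proof}

\section{Conclusions and Further Questions}\label{sec:conclusion}

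With three or more agents, the three-valued logic of impure complexes is decidable, but the soundness of a single schematic step of modus ponens is not. The reason is that validity can constrain where a formula is defined, and thereby what it can observe.

We have not settled two questions about axioms. The first is whether validity of a scheme is decidable for one \emph{fixed} set of at least three agents. Theorem~\ref{thm:generic} does not cover this. For example, by Lemma~\ref{lem:basic}(c), all instances of
\[
K_a(\top_{p_b\land p_c}\land\top_x\land y)\to K_a(\top_{p_b\land p_c}\land y)
\]
over $\{a,b,c\}$ are valid, although its generic instance is not. The second is whether soundness is decidable for axiom schemes with definability side conditions, such as the restricted normality axiom of~\cite{RDK}.

\appendix
\section{Remaining Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
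For (a), the value of a basic formula with owner $e$ in $X$ depends only on $X_e$. The other clauses are proved by induction on $\phi$, and we give the modal step for $K_e\psi$.
\begin{enumerate}
\item[(b)] If $\psi$ is defined in a face containing $X_e$, it is defined in the image of that face, which contains the image of $X_e$.
\item[(c)] The face itself witnesses that $K_e\psi$ is defined.
\item[(d)] All vertices of faces containing $X_e$ are within distance $1$ of $X$.
\item[(e)] If $\psi$ is $e$-local, then $K_e\psi$ and $\psi$ have the same value by (a).
\item[(f)] We show that, wherever $\phi$ is defined, it has the value obtained by deleting all modalities and making all atoms false. If $\psi$ takes at most one truth value, then $K_e\psi$ can take only that value.
\item[(g)] Choose a component $K_e\psi$ in which another agent occurs. If $\psi$ has a component with owner $g\ne e$, then $K_e\psi$ can be defined only at vertices with a $g$-neighbor. Otherwise, $\psi$ is $e$-local and has the same value as $K_e\psi$, so the induction hypothesis applies.\qedhere
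\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We use filtration. Given $\phi$ and a model, identify two vertices if they have the same color and give the same values to all basic subformulae of $\phi$. Take the images of faces as faces, and keep the values of the atoms of $\phi$. By induction, every subformula has the same value in a face and in its image. Indeed, the faces containing the class of an $e$-vertex $v$ are the images of faces containing some $v'$ in that class. So $\psi$ is false (defined) in one of them iff $K_e\psi$ is false (defined) at some such $v'$, which holds iff it is so at $v$. Thus, an invalid $\phi$ is false in a model with at most $|A|\cdot3^{|\phi|}$ vertices.
\end{proof}

\end{document}
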